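# A Newton Method with a Global Superlinear Rate for Strongly Monotone Variational Inequality Problems with Many Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linearizing the constraints of a variational inequality problem makes each Newton step a finite computation. We ask how many such steps are needed. The mapping is assumed to be strongly monotone with a Lipschitz Jacobian, the $m$ convex constraints to have bounded Lipschitz Hessians, and a Lagrange multiplier to exist, with known bounds on these quantities and on the initial error. We give a Newton method whose error after $k$ iterations is of order $(1+c\sqrt{k/B})^{-ck}$, once $k$ exceeds an explicit threshold. Here $c$ is an absolute constant, $B=\kappa(1+\ln m)$, and $\kappa$ compares the curvature of the constraints with the modulus of monotonicity. The estimate does not involve the dimension and needs neither linear independence nor strict complementarity. For affine mappings and quadratic constraints the threshold is zero. In that case we prove that no deterministic method using constraint gradients and Lagrangian Hessians can reduce the number of evaluations by more than the cube root of a logarithm. This holds in high dimension and at high accuracy, when $m$ lies between a polynomial and an exponential bound. We also show that methods which take their Hessian weights from the multipliers of linearized subproblems can guarantee only a linear rate over the first $m/2$ evaluations.

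# 1 Introduction

This paper is concerned with computing a point $x^*\in S$ that satisfies

$$\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in S, \tag{1}$$

where $F:R^n\to R^n$ is strongly monotone with modulus $\mu$ and

$$S=\{x\in R^n\mid c_i(x)\le 0,\ i=1,\dots,m\} \tag{2}$$

is described by smooth convex functions.

The Newton methods of Marcotte and Dussault [10] and of Taji, Fukushima and Ibaraki [17] linearize $F$ and keep $S$ in their subproblems. Taji and Fukushima [16] replaced $S$ by the polyhedron

$$T(x)=\{y\in R^n\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le 0,\ i=1,\dots,m\}$$

and represented the curvature of the constraints by one matrix $\sum_i\lambda_i\nabla^2c_i(x)$. Their subproblems can therefore be solved by pivoting. Their superlinear convergence theorem assumes bounded iterates, linear independence, strict complementarity and eventual acceptance of the unit step. It gives no iteration bound, so it leaves open how much speed is lost by linearizing the constraints.

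Later work answers parts of this question. Stabilized methods converge superlinearly at degenerate solutions [6, 7, 19, 21], but only in a neighborhood that depends on error bound constants of the individual problem. Accelerated first order methods with linearized constraints have global bounds [14, Section 2.3], [20, 24]. For strongly convex programs they reach accuracy $\varepsilon$ in a number of steps proportional to $\ln(1/\varepsilon)$ and to the square root of a condition number. Interior point methods for quadratic constraints take a number of steps proportional to $\sqrt m\ln(1/\varepsilon)$ [15]. The recent optimal second order methods for monotone problems [22, 23] keep the exact feasible set in their subproblems.

Let $H$ bound the Hessians of the constraints, let $r$ bound the $\ell_1$ norm of a Lagrange multiplier, and let $R$ bound the initial error. Put

$$\kappa=\frac{rH}{\mu},\qquad B=\kappa(1+\ln m),\qquad \mathcal N(\ell)=\frac{\ell}{\ln\bigl(1+(\ell/B)^{1/3}\bigr)}. \tag{3}$$

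We prove the following results, in which $\ell=\ln(22\kappa R^2/\varepsilon^2)$.

1. Under Assumption 2.1 below, a Newton method with linearized constraints comes within $\varepsilon$ of $x^*$ after $O(\mathcal N(\ell)+K_0)$ affine subproblems (Theorem 4.3). The term $K_0$ does not depend on $\varepsilon$, and it vanishes when $F$ is affine and the $c_i$ are quadratic. For $\ell\le B$ the main term is of order
$$\kappa^{1/3}(1+\ln m)^{1/3}\,\ell^{2/3}.$$
Thus the exponents of $\kappa$ and of $\ell$ are both smaller than in the first order bound $\sqrt\kappa\,\ell$.

2. No deterministic method that evaluates the constraints, their gradients and weighted sums of their Hessians can improve on $\mathcal N(\ell)$ by more than a factor of order $(\ln(18\kappa^2\mathcal N(\ell)))^{1/3}$. This holds for large $n$, for $\varepsilon\le R/(10\sqrt\kappa)$, and for $(18\kappa^2\mathcal N(\ell))^2\le m\le e^{\mathcal N(\ell)}$ (Corollary 5.1).

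3. Suppose that a deterministic method gives weight only to constraints that can be active in a linearized subproblem, as the method of [16] does. Then its error after $N$ evaluations can be as large as $Re^{-5N/\sqrt\kappa}/\sqrt2$, with $m=2N$ and $n=3N+1$ (Theorem 5.2). So the rate in item 1 cannot be obtained with the usual choice of multipliers.

To our knowledge, item 1 is the first global superlinear estimate for linearized constraints that is free of the dimension, of degeneracy constants and of powers of $m$.

The closest earlier result that we know is due to Carmon, Jambulapati, Jin and Sidford [3] and builds on [2]. They minimize a maximum of $m$ smooth convex functions with $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ individual gradient evaluations, by combining exponential smoothing, linearization on small balls and acceleration. A cube root that comes from balancing two kinds of steps also appears in [4]. A rate of the form $(1+\sqrt{k/C})^{-k}$, with $C$ depending on the dimension, was obtained for an unconstrained quasi-Newton method by Jiang, Jin and Mokhtari [9], whose backtracking scheme we also follow.

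We further borrow exponential weights [18], dual stabilization [19], the extragradient correction and the acceleration of Monteiro and Svaiter [11, 12], and the damping of accelerated steps from [1]. The main new point is that one potential, of size $r(1+\ln m)$, pays for the rejected Newton steps at all levels of accuracy together. The lower bounds combine the classical chain construction [13, 14] with a device that hides each link of the chain from the weighted Hessians.

# 2 Preliminaries

Norms without a subscript are Euclidean, and $F'(x)$ denotes the Jacobian of $F$. The following assumption is in force in Sections 2 to 4.

**Assumption 2.1**

(a) $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$, and $F'$ is Lipschitz continuous on $R^n$ with constant $L_F$.

(b) Each $c_i$ is convex, $\|\nabla^2c_i(x)\|\le H$ for all $x$, and $\nabla^2c_i$ is Lipschitz continuous on $R^n$ with constant $L_c$.

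(c) There are $x^*$ and $\lambda^*$ such that $\|\lambda^*\|_1\le r$ and

$$F(x^*)+\sum_i\lambda_i^*\nabla c_i(x^*)=0,\qquad c_i(x^*)\le0,\quad\lambda_i^*\ge0,\quad\lambda_i^*c_i(x^*)=0. \tag{4}$$

(d) The initial point satisfies $\|x^0-x^*\|\le R$, where $R>0$.

The constants are known, and $r$ and $H$ are taken large enough that $\kappa\ge1$.

The point $x^*$ is then the unique solution of (1). The multiplier need not be unique, and $x^0$ need not be feasible.

Slater's condition implies (c) [8, Proposition 2.2 and Corollary 3.2], and it also provides the constants. Indeed, if $c_i(\hat x)\le-\sigma<0$ for all $i$, then

$$\sigma\|\lambda^*\|_1\le\langle F(x^*),\hat x-x^*\rangle\le\|F(\hat x)\|\,\|\hat x-x^*\|-\mu\|\hat x-x^*\|^2.$$

Hence $\|\lambda^*\|_1\le\|F(\hat x)\|^2/(4\mu\sigma)$ and $\|\hat x-x^*\|\le\|F(\hat x)\|/\mu$.

In addition to (3), we use the constants

$$\Omega=r(1+\ln m),\qquad L=L_F+6\Omega L_c,\qquad K_0=\Bigl(\frac{LR}{\mu}\Bigr)^{2/3}\log_2(2\kappa). \tag{5}$$

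Note that $B=H\Omega/\mu\ge1$. For $\ell\ge1$ we have

$$\mathcal N(\ell)\ge B^{1/3}\ell^{2/3}\ge1,\qquad \mathcal N(\ell)\ln\bigl(1+\sqrt{\mathcal N(\ell)/B}\bigr)\le2\ell. \tag{6}$$

To see this, put $\xi=(\ell/B)^{1/3}$. The inequalities $\xi/(1+\xi)\le\ln(1+\xi)\le\xi$ give $\xi^2\le\mathcal N(\ell)/B\le\xi^2(1+\xi)$, and therefore $1+\sqrt{\mathcal N(\ell)/B}\le(1+\xi)^2$.

The error made in linearizing $c_i$ is denoted by

$$D_i(x,y)=c_i(x)-c_i(y)-\langle\nabla c_i(y),x-y\rangle.$$

Since $c_i$ is convex with an $H$-Lipschitz gradient, we have [14, Theorem 2.1.5]

$$\frac1{2H}\|\nabla c_i(x)-\nabla c_i(y)\|^2\le D_i(x,y)\le\frac H2\|x-y\|^2. \tag{7}$$

If $p$ and $p'$ lie within distance $\varrho$ of $x$, Taylor's theorem gives

$$\bigl|2D_i(p,p')-\langle p-p',\nabla^2c_i(x)(p-p')\rangle\bigr|\le L_c\varrho\|p-p'\|^2. \tag{8}$$

We need two elementary lemmas. The second is a standard property of resolvents.

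**Lemma 2.1** *Let $b\ge0$, $\beta=\min(b,1)$ and $0\le q\le1$. Then*

$$e^{q-b}-1-(1-\beta)(q-b)\le q^2-\tfrac12\beta^2.$$

**Proof.** The left side decreases in $b$ for $b\ge1$, so we may suppose that $b=\beta$. With $X=q-\beta$, it equals $e^X-1-X+\beta X$. If $X\le0$, this is at most $X^2/2+\beta X=(q^2-\beta^2)/2$. If $0\le X\le1$, it is at most $X^2+\beta X=q^2-q\beta\le q^2-\beta^2$. □

**Lemma 2.2** *Let $C$ be a nonempty closed convex set, $\mathcal M$ a monotone affine mapping and $W$ a symmetric positive definite matrix. For $\alpha>0$, let $\zeta_\alpha$ solve the variational inequality on $C$ with the mapping $\alpha\mathcal M(\zeta)+W(\zeta-\bar\zeta)$. Put $\delta_\alpha=\langle\zeta_\alpha-\bar\zeta,W(\zeta_\alpha-\bar\zeta)\rangle^{1/2}$. Then $\delta_\alpha\le\delta_{2\alpha}\le2\delta_\alpha$.*

**Proof.** Let $d=\zeta_\alpha-\bar\zeta$ and $d'=\zeta_{2\alpha}-\bar\zeta$. Test each variational inequality at the solution of the other, and add twice the first to the second. Monotonicity gives $\langle2d-d',W(d'-d)\rangle\ge0$. By the Cauchy–Schwarz inequality, $(2\delta_\alpha-\delta_{2\alpha})(\delta_{2\alpha}-\delta_\alpha)\ge0$. □

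# 3 A potential function

This section introduces the function by which we measure progress. It involves the solution and is used only in the analysis. Put

$$\bar\gamma=\frac{\Omega}{2R^2},\qquad A_0=\frac{\bar\gamma}{\kappa\mu}.$$

For a point $x$ and a penalty parameter $A>0$, define the weights

$$u_i(x,A)=\frac rm\exp\bigl(Ac_i(x)-A_0c_i(x^0)\bigr),\qquad i=1,\dots,m. \tag{9}$$

They will replace the multiplier estimates of [16] in the Newton matrix. With $u_i=u_i(x,A)$ and $0\ln0=0$, let

$$\Psi(x,A)=\sum_i\Bigl(u_i-\lambda_i^*+\lambda_i^*\ln\frac{\lambda_i^*}{u_i}\Bigr)+A\sum_i\lambda_i^*D_i(x,x^*)+\frac{\mu A}2\|x-x^*\|^2. \tag{10}$$

Each of the three terms is nonnegative.

**Lemma 3.1** *We have $\Psi(x^0,A_0)\le\frac32\Omega$. If $\Psi(x,A)\le2\Omega$, then*

$$\mu A\|x-x^*\|^2\le4\Omega\qquad\text{and}\qquad\sum_iu_i(x,A)\le6\Omega.$$

**Proof.** At $(x^0,A_0)$ all weights equal $r/m$. Since $\lambda_i^*\le r$, the first term of (10) is at most $r+r\ln m=\Omega$. The second is at most $A_0rHR^2/2=\Omega/4$, and the third is at most $\Omega/(4\kappa)$.

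Now let $\Psi(x,A)\le2\Omega$. The bound on $\|x-x^*\|$ is immediate. The inequality $u/2-\lambda+\lambda\ln(2\lambda/u)\ge0$ shows that the first term of (10) is at least $\frac12\sum_iu_i-r\ln2$. Hence $\sum_iu_i\le4\Omega+2r\ln2\le6\Omega$. □

The next lemma describes the effect of moving $x$ toward an arbitrary point $\bar v$ while $A$ increases.

**Lemma 3.2** *Let $A,a>0$, $0<\alpha\le1$, $x,\bar v\in R^n$ and $\lambda\in R^m_+$. Put*

$$t=\frac a{A+a},\qquad z=x+t(\bar v-x),\qquad A^+=A+\alpha a,\qquad x^+=\frac{Ax+\alpha a\bar v}{A^+},$$

*and let $u_i=u_i(x,A)$ and $\delta_i=\alpha[(A+a)c_i(z)-Ac_i(x)]$. Then $u_i(x^+,A^+)\le u_ie^{\delta_i}$, and*

$$\begin{aligned}\Psi(x^+,A^+)-\Psi(x,A)\le{}&\alpha a\Bigl\langle F(\bar v)+\sum_i\lambda_i\nabla c_i(z),\bar v-x^*\Bigr\rangle-\frac{\alpha a\mu}2\|\bar v-x^*\|^2\\&+\sum_i\bigl[u_i(e^{\delta_i}-1)-\lambda_i\delta_i\bigr]-\alpha A\Bigl[\sum_i\lambda_iD_i(x,z)+\frac{\mu t}2\|\bar v-x\|^2\Bigr].\end{aligned} \tag{11}$$

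**Proof.** We have

$$A^+=(1-\alpha)A+\alpha(A+a),\qquad A^+x^+=(1-\alpha)Ax+\alpha(A+a)z. \tag{12}$$

Convexity therefore gives $A^+c_i(x^+)\le Ac_i(x)+\delta_i$, which is the first assertion.

By (4), $\sum_i\lambda_i^*D_i(x,x^*)=\langle F(x^*),x-x^*\rangle+\sum_i\lambda_i^*c_i(x)$. Substituting this and (9) into (10), we obtain

$$\Psi(x,A)=\sum_iu_i(x,A)+A\langle F(x^*),x-x^*\rangle+\frac{\mu A}2\|x-x^*\|^2+\text{constant}.$$

Moreover,

$$A^+\|x^+-x^*\|^2=A\|x-x^*\|^2+\alpha a\|\bar v-x^*\|^2-\frac{\alpha aA}{A^+}\|\bar v-x\|^2,$$

and $a/A^+\ge t$. Thus the left side of (11) is at most

$$\sum_iu_i(e^{\delta_i}-1)+\alpha a\langle F(x^*),\bar v-x^*\rangle+\frac{\alpha a\mu}2\|\bar v-x^*\|^2-\frac{\alpha A\mu t}2\|\bar v-x\|^2. \tag{13}$$

Since $a(\bar v-x^*)=a(z-x^*)+A(z-x)$, we also have

$$\alpha a\langle\nabla c_i(z),\bar v-x^*\rangle-\delta_i-\alpha AD_i(x,z)=\alpha a[D_i(x^*,z)-c_i(x^*)]\ge0.$$

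Multiply the left side by $\lambda_i$, sum over $i$, and add the result to (13). Then (11) follows from

$$\langle F(x^*),\bar v-x^*\rangle\le\langle F(\bar v),\bar v-x^*\rangle-\mu\|\bar v-x^*\|^2.\qquad\square$$

# 4 Newton method with a global superlinear rate

Besides the iterate $x^k$ and the parameter $A_k$, the method keeps the last Newton point $v^k$ and a corrected version $w^k$ of it. The following quantities are determined by $A_k$:

$$\gamma_k=\bar\gamma+\mu A_k,\qquad\ell_k=1+\ln\frac{A_k}{A_0},\qquad\nu_k=\frac{L^2\Omega}{\mu^2\gamma_k},$$

$$\rho_k=\frac1{16}\Bigl(\max\Bigl\{\frac B{\ell_k},\nu_k\Bigr\}\Bigr)^{-1/3},\qquad a_k=\rho_kA_k,\qquad t_k=\frac{\rho_k}{1+\rho_k},\qquad\theta_k=\frac{\Omega}{500\rho_k^2(B+\nu_k)}. \tag{14}$$

A unit step multiplies $A_k$ by $1+\rho_k$, and $\theta_k$ limits the size of an acceptable step.

## Algorithm

**Step 0** Set $v^0=w^0=x^0$, $\alpha_{-1}=1$ and $k:=0$.

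**Step 1** Put $u_i^k=u_i(x^k,A_k)$ and $y^k=x^k+t_k(v^k-x^k)$. Form the matrix

$$M_k=F'(v^k)+t_k\sum_iu_i^k\nabla^2c_i(y^k)$$

and the affine functions

$$\begin{aligned}G_k(v,\lambda)&=a_k\Bigl[F(v^k)+M_k(v-v^k)+\sum_i\lambda_i\nabla c_i(y^k)\Bigr],\\ g_i^k(v)&=(A_k+a_k)c_i(y^k)-A_kc_i(x^k)+a_k\langle\nabla c_i(y^k),v-v^k\rangle.\end{aligned}$$

Set $\alpha:=\min(1,2\alpha_{k-1})$.

**Step 2** Find $\bar v\in T(y^k)$ and $\bar\lambda\in R^m_+$ such that

$$\langle\alpha G_k(\bar v,\bar\lambda)+\gamma_k(\bar v-w^k),v-\bar v\rangle\ge0\quad\text{for all }v\in T(y^k), \tag{15a}$$

$$\bar\lambda_i=u_i^k\max\{0,1+\alpha g_i^k(\bar v)\},\qquad i=1,\dots,m. \tag{15b}$$

Compute

$$s=\gamma_k\|\bar v-w^k\|^2+\sum_i\frac{(\bar\lambda_i-u_i^k)^2}{u_i^k}+\gamma_k\|v^k-w^k\|^2. \tag{16}$$

If $\alpha s>\theta_k$, set $\alpha:=\alpha/2$ and repeat Step 2.

**Step 3** Set $\alpha_k=\alpha$, $s_k=s$, $\lambda^k=\bar\lambda$, $v^{k+1}=\bar v$, $z^k=x^k+t_k(\bar v-x^k)$ and

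$$A_{k+1}=A_k+\alpha_ka_k,\qquad x^{k+1}=\frac{A_kx^k+\alpha_ka_k\bar v}{A_{k+1}},\qquad w^{k+1}=\bar v-\frac{\alpha_k}{\gamma_{k+1}}E^k,$$

where

$$E^k=a_k\Bigl[F(\bar v)+\sum_i\lambda_i^k\nabla c_i(z^k)\Bigr]-G_k(\bar v,\lambda^k).$$

Let $k:=k+1$ and return to Step 1.

System (15) is the variational inequality of Lemma 2.2 with

$$C=T(y^k)\times R^m_+,\qquad\mathcal M=(G_k,-g^k),\qquad\bar\zeta=(w^k,u^k),\qquad W=\mathrm{diag}(\gamma_kI,1/u_1^k,\dots,1/u_m^k).$$

The set $C$ is nonempty because $S\subset T(y^k)$. The mapping $\mathcal M$ is monotone because $M_k$ is positive definite and the coupling between $v$ and $\lambda$ is skew-symmetric. Hence (15) is a strongly monotone affine problem on a polyhedron, and its unique solution can be found by finitely many pivots [5].

Write $s(\alpha)$ for the value of (16). Lemma 2.2 gives

$$s(\alpha)\le s(2\alpha)\le4s(\alpha). \tag{17}$$

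In particular, Step 2 terminates. Its repetitions require no new evaluations of the problem data.

For the analysis we put

$$\begin{aligned}\Phi_k&=\Psi(x^k,A_k)+\frac{\gamma_k}2\|w^k-x^*\|^2,\\ P_k&=s_k+\alpha_kA_k\Bigl[\sum_i\lambda_i^kD_i(x^k,z^k)+\frac{\mu t_k}2\|v^{k+1}-x^k\|^2\Bigr],\qquad P_{-1}=0,\\ e_k&=\gamma_k\|v^k-w^k\|^2,\qquad h_k=\alpha_kA_k\sum_iu_i^kD_i(z^k,y^k).\end{aligned}$$

Here $P_k$ measures the gain of iteration $k$, while $e_k$ and $h_k$ measure linearization errors.

In the next two proofs we omit the index $k$, and we mark the indices $k+1$ and $k-1$ by $+$ and $-$. We also write $\Delta=\bar v-v$ and $\beta_i=1-\lambda_i/u_i$. Then $z-y=t\Delta$, and the middle term of (16) is $\sum_iu_i\beta_i^2$. From (14), (16) and the acceptance test $\alpha s\le\theta$ we obtain

$$\mu A\|\Delta\|^2\le\gamma\|\Delta\|^2\le2s,\qquad\frac{\rho^2H\theta}\mu\le\frac1{500},\qquad\Bigl(\frac{\rho L\alpha\|\Delta\|}\mu\Bigr)^2\le\frac{2\rho^2\nu\theta}\Omega\le\frac1{250}. \tag{18}$$

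**Lemma 4.1** *For every $k$ we have $u^{k+1}\le2u^k$ and*

$$\Phi_{k+1}-\Phi_k\le-\frac{P_k}2+\frac{e_k+e_{k+1}}2+\frac{h_k}{500}. \tag{19}$$

*If $\sum_iu_i^k\le6\Omega$, then also*

$$e_{k+1}\le\frac{s_k}{250}+\frac{4h_k}{500}. \tag{20}$$

**Proof.** Let $l_i$ be the linearization of $c_i$ at $y$. Since $l_i\le c_i$ and $\bar v\in T(y)$,

$$g_i(\bar v)=(A+a)l_i(z)-Ac_i(x)=A[l_i(x)-c_i(x)]+a\,l_i(\bar v)\le0.$$

So the numbers $\delta_i$ of Lemma 3.2 have the form $\delta_i=q_i-b_i$, where

$$b_i=-\alpha g_i(\bar v)\ge0,\qquad q_i=\alpha(A+a)D_i(z,y)\ge0.$$

By (15b), $\beta_i=\min(b_i,1)$. By (7) and (18),

$$q_i\le\frac{\alpha atH}2\|\Delta\|^2\le\frac{\rho tH\theta}\mu\le\frac1{500(1+\rho)}. \tag{21}$$

This yields $u_i^+\le u_ie^{q_i}\le2u_i$. Since $\sum_iu_iq_i=(1+\rho)h$, Lemma 2.1 and (21) give

$$\sum_i\bigl[u_i(e^{\delta_i}-1)-\lambda_i\delta_i\bigr]\le\frac h{500}-\frac12\sum_iu_i\beta_i^2. \tag{22}$$

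Next we test (15a) at $x^*\in T(y)$. Using $\alpha E=\gamma^+(\bar v-w^+)$ and $\gamma^+=\gamma+\alpha a\mu$, we get

$$\begin{aligned}\alpha a\Bigl\langle F(\bar v)+\sum_i\lambda_i\nabla c_i(z),\bar v-x^*\Bigr\rangle&\le\gamma\langle w-\bar v,\bar v-x^*\rangle+\gamma^+\langle\bar v-w^+,\bar v-x^*\rangle\\&=\frac\gamma2\|w-x^*\|^2-\frac{\gamma^+}2\|w^+-x^*\|^2+\frac{\alpha a\mu}2\|\bar v-x^*\|^2\\&\quad-\frac\gamma2\|\bar v-w\|^2+\frac{e_{k+1}}2.\end{aligned}$$

Inserting this and (22) into (11), we find

$$\Phi^+-\Phi\le-\tfrac12(s-e_k)-(P-s)+\tfrac12e_{k+1}+\frac h{500}.$$

Since $P\ge s$, this implies (19).

To prove (20), write $E=a(E_1+E_2)$ with

$$\begin{aligned}E_1&=F(\bar v)-F(v)-F'(v)\Delta+\sum_iu_i\bigl[\nabla c_i(z)-\nabla c_i(y)-\nabla^2c_i(y)(z-y)\bigr],\\ E_2&=\sum_i(\lambda_i-u_i)\bigl[\nabla c_i(z)-\nabla c_i(y)\bigr].\end{aligned}$$

The hypothesis on $u$ gives $\|E_1\|\le\frac12L\|\Delta\|^2$. The Cauchy–Schwarz inequality and (7) give

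$$\|E_2\|^2\le\Bigl(\sum_iu_i\beta_i^2\Bigr)\,2H\sum_iu_iD_i(z,y)\le\frac{2Hsh}{\alpha A}.$$

Because $a=\rho A$ and $\mu A\le\gamma\le\gamma^+$, it follows that

$$e_{k+1}=\frac{\alpha^2\|E\|^2}{\gamma^+}\le\Bigl(\frac{\rho L\alpha\|\Delta\|}\mu\Bigr)^2\frac{\gamma\|\Delta\|^2}2+\frac{4\rho^2H\alpha s}\mu\,h.$$

Now (18) gives (20). □

A direct estimate of $h_k$ by means of (7) would be too weak for our purpose. Instead we use the fact that $z^k-y^k$ is, up to scaling, the difference of two consecutive displacements. The curvature along these displacements is already counted in $P_k$ and $P_{k-1}$.

**Lemma 4.2** *Suppose that $\sum_iu_i^k\le6\Omega$ and, if $k\ge1$, that $\|v^k-x^{k-1}\|\le11\sqrt{\Omega/\gamma_{k-1}}$. Then*

$$h_k\le4P_k+16P_{k-1}.$$

**Proof.** First let $k\ge1$, and put $b=z^--x^-=t^-(v-x^-)$. By Step 3,

$$y-x=\chi b,\qquad\chi=\frac t{t^-}\cdot\frac{A^-}A.$$

When $A^-$ increases to $A$, both $B/\ell$ and $\nu$ decrease, each by a factor of at most $A/A^-$. Hence $1\le t/t^-\le\rho/\rho^-\le(A/A^-)^{1/3}$, and so

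$$\chi\le1,\qquad A\chi^2\le A^-. \tag{23}$$

Put $d=z-y$, $\varrho=\chi\|b\|+\|d\|$ and $|p|_i^2=\langle p,\nabla^2c_i(x)p\rangle$. The points $y$ and $z$ lie within $\varrho$ of $x$. By (12), $x$ lies on the segment from $x^-$ to $z^-$. Three applications of (8) therefore give

$$\begin{aligned}D_i(z,y)&\le|z-x|_i^2+\chi^2|b|_i^2+\tfrac12L_c\varrho^3\\&\le2D_i(x,z)+2\chi^2D_i(x^-,z^-)+L_c\bigl(\tfrac32\varrho^3+\chi^2\|b\|^3\bigr).\end{aligned}$$

Using $\varrho^3\le4\chi^2\|b\|^3+4\|d\|^3$, together with (23) and $\alpha\le2\alpha^-$, we obtain

$$\alpha AD_i(z,y)\le2\alpha AD_i(x,z)+4\alpha^-A^-D_i(x^-,z^-)+L_c\bigl(14\alpha^-A^-\|b\|^3+6\alpha A\|d\|^3\bigr). \tag{24}$$

Call the index $i$ regular if $\beta_i\le\frac12$ and $\beta_i^-\le\frac12$. For a regular index we have $u_i\le2\lambda_i$ and $u_i\le2u_i^-\le4\lambda_i^-$, and we use (24). For any other index we have $u_i\le4u_i\beta_i^2+8u_i^-(\beta_i^-)^2$, and we use the bound $\alpha AD_i(z,y)\le1/500$ from (21). Summation gives

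$$\begin{aligned}h\le{}&4\alpha A\sum_i\lambda_iD_i(x,z)+16\alpha^-A^-\sum_i\lambda_i^-D_i(x^-,z^-)+\frac{4s+8s^-}{500}\\&+14L\alpha^-A^-\|b\|^3+6L\alpha A\|d\|^3.\end{aligned} \tag{25}$$

It remains to bound the two cubic terms. Since $t^3\le\rho$, (18) yields

$$6L\alpha A\|d\|^3\le6\cdot\frac{\rho L\alpha\|\Delta\|}\mu\cdot\mu A\|\Delta\|^2\le\frac{12s}{\sqrt{250}}\le s.$$

By (14), $(t^-)^2\sqrt{\nu^-}\le(\rho^-)^{3/2}\sqrt{\nu^-}\le1/64$. The hypothesis on $\|v-x^-\|$ then shows that

$$14L\alpha^-A^-\|b\|^3=\frac{28L(t^-)^2\|v-x^-\|}\mu\cdot\frac{\alpha^-A^-\mu t^-}2\|v-x^-\|^2\le5\cdot\frac{\alpha^-A^-\mu t^-}2\|v-x^-\|^2.$$

Comparing (25) with the definitions of $P$ and $P^-$ proves the claim.

For $k=0$ we have $y=x$. The same argument applies with $b=0$ and with all terms and conditions that refer to the preceding iteration omitted. □

We can now show that the gains of all iterations have a bounded sum.

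**Theorem 4.1** *Under Assumption 2.1, for every $k\ge0$,*

$$\Phi_k+\frac14\sum_{j<k}P_j\le2\Omega. \tag{26}$$

*In particular,*

$$\sum_{j=0}^\infty s_j\le8\Omega,\qquad\|x^k-x^*\|^2\le22\kappa R^2e^{-\ell_k}. \tag{27}$$

**Proof.** Since $\gamma_0R^2/2\le\Omega/2$, Lemma 3.1 gives $\Phi_0\le2\Omega$. Suppose that (26) holds for the indices $0,\dots,k$. By Lemma 3.1, $\sum_iu_i^j\le6\Omega$ for $j\le k$.

For $j<k$ we have $s_j\le8\Omega$, and thus

$$\|v^{j+1}-x^*\|\le\|v^{j+1}-w^j\|+\|w^j-x^*\|\le(\sqrt8+2)\sqrt{\Omega/\gamma_j}\le5\sqrt{\Omega/\gamma_j}.$$

The point $x^j$ is a convex combination of $x^0,v^1,\dots,v^j$, so $\bar\gamma\|x^j-x^*\|^2\le25\Omega$. Together with $\mu A_j\|x^j-x^*\|^2\le4\Omega$, this gives $\gamma_j\|x^j-x^*\|^2\le29\Omega$. Hence

$$\|v^{j+1}-x^j\|\le11\sqrt{\Omega/\gamma_j}\qquad\text{for }j<k.$$

Therefore (20) and Lemma 4.2 apply to the iterations $0,\dots,k$. Summing (19) and using $e_0=0$, we obtain

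$$\begin{aligned}\Phi_{k+1}-\Phi_0&\le\sum_{j\le k}\Bigl(-\frac{P_j}2+e_{j+1}+\frac{h_j}{500}\Bigr)\le\sum_{j\le k}\Bigl(-\frac{P_j}2+\frac{s_j}{250}+\frac{h_j}{100}\Bigr)\\&\le\Bigl(-\frac12+\frac1{250}+\frac15\Bigr)\sum_{j\le k}P_j\le-\frac14\sum_{j\le k}P_j.\end{aligned}$$

This completes the induction, and the first bound in (27) follows. For the second, Lemma 3.1 gives $\|x^k-x^*\|^2\le4\Omega/(\mu A_k)=8\kappa R^2e^{1-\ell_k}$. □

By (27), it only remains to determine how fast $\ell_k$ grows.

**Theorem 4.2** *Let Assumption 2.1 hold and let $\ell\ge1$. The iterations with $\ell_k\le\ell$ solve at most $400(\mathcal N(\ell)+K_0)$ subproblems (15) in total, rejected ones included.*

**Proof.** Write $\mathcal N=\mathcal N(\ell)$, $\Xi=(2L^2R^2/\mu^2)^{1/3}$ and $Y_k=\mu A_k/\bar\gamma$. Then $Y_0=1/\kappa$ and $\nu_k=\Xi^3/(1+Y_k)$. Consider any finite initial sequence of iterations with $\ell_k\le\ell$. By (6) and (14), these iterations satisfy

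$$\frac\Omega{\theta_k}\le\frac{500}{256}\bigl(B^{1/3}\ell^{2/3}+\nu_k^{1/3}\bigr)\le2(\mathcal N+\Xi). \tag{28}$$

*Rejected subproblems.* Let $n_k$ be the number of rejections in iteration $k$. Suppose that $n_k\ge1$. Then $2\alpha_k$ was rejected, so (17) gives $8\alpha_ks_k>\theta_k$. Since $\alpha_k$ is a power of $\frac12$,

$$n_k\le\log_2\frac1{\alpha_k}\le\frac1{2\alpha_k}\le\frac{4s_k}{\theta_k}.$$

By (27) and (28), $\sum_kn_k\le64(\mathcal N+\Xi)$.

*Damped iterations.* If $\alpha_k<1$, then either $n_k\ge1$ or $\alpha_k=2\alpha_{k-1}$. The step size starts at one and never exceeds one, so it is doubled no more often than it is halved. Hence at most $128(\mathcal N+\Xi)$ iterations have $\alpha_k<1$.

*Unit steps with $B/\ell_k\ge\nu_k$.* Here $\ell_{k+1}-\ell_k=\ln(1+\rho_k)\le\ell_k$. The concavity of the logarithm gives

$$\ln(1+\rho_k)\ge\frac1{16}\Bigl(\frac{\ell_k}\ell\Bigr)^{1/3}\frac\ell{\mathcal N}.$$

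Consequently,

$$\ell_{k+1}^{2/3}-\ell_k^{2/3}\ge\tfrac23(2\ell_k)^{-1/3}(\ell_{k+1}-\ell_k)\ge\frac{\ell^{2/3}}{32\mathcal N}.$$

There are at most $32\mathcal N+1\le33\mathcal N$ such iterations.

*Unit steps with $B/\ell_k<\nu_k$.* Here $\Xi>0$, $\rho_k=(1+Y_k)^{1/3}/(16\Xi)$ and $Y_{k+1}=(1+\rho_k)Y_k$. We distinguish three cases.

- If $\rho_k\le1$ and $Y_k\le1$, then $\log_2Y_k$ increases by at least $\rho_k\ge1/(16\Xi)$, and $Y_{k+1}\le2$. This occurs at most $16\Xi\log_2(2\kappa)$ times.
- If $\rho_k\le1$ and $Y_k>1$, then $Y_k^{-1/3}$ decreases by at least $Y_k^{-1/3}\rho_k/5\ge1/(80\Xi)$. This occurs at most $80\Xi$ times.
- If $\rho_k>1$, then $Y_k$ at least doubles, while $1\le\kappa Y_k\le\kappa\Xi^3\ell/B\le\Xi^3\ell$. If this case occurs, it does so at most $1+\log_2(\Xi^3\ell)\le3(\mathcal N+\Xi)$ times.

The sum of all these counts is at most $228\mathcal N+291\Xi\log_2(2\kappa)$, which does not exceed $400(\mathcal N+K_0)$. □

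The two theorems combine to give our main result.

**Theorem 4.3** *Let Assumption 2.1 hold.*

*(a) Let $0<\varepsilon\le R$ and $\ell=\ln(22\kappa R^2/\varepsilon^2)$. After at most*

$$400\left(\frac\ell{\ln\bigl(1+(\ell/B)^{1/3}\bigr)}+K_0\right)$$

*affine subproblems, the current iterate and all later ones satisfy $\|x^k-x^*\|\le\varepsilon$.*

*(b) For every $k\ge800K_0$,*

$$\|x^k-x^*\|\le5\sqrt\kappa\,R\left(1+\sqrt{\frac k{800\,\kappa(1+\ln m)}}\right)^{-k/3200}. \tag{29}$$

*In particular, $\{x^k\}$ converges to $x^*$ R-superlinearly.*

**Proof.** Part (a) follows from (27) and Theorem 4.2.

For (b), Theorem 4.2 with $\ell=\ell_k$ gives $k\le400(\mathcal N(\ell_k)+K_0)$. Hence $\mathcal N(\ell_k)\ge k/800$. By (6),

$$\ell_k\ge\frac k{1600}\ln\Bigl(1+\sqrt{\frac k{800B}}\Bigr),$$

and (27) yields (29). □

# 5 Lower bounds

We now show that the main term in Theorem 4.3 is essentially forced by the information that a Newton method with linearized constraints uses.

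In one *evaluation*, a method chooses a point $x$ and receives $F(x)$, $F'(x)$ and all the values $c_i(x)$ and $\nabla c_i(x)$. It then chooses any $\lambda\in R^m$ and receives the matrix $\sum_i\lambda_i\nabla^2c_i(x)$. Computation between evaluations is unrestricted. This model includes the method of [16] and the usual successive quadratic programming and interior point methods. The algorithm of Section 4 uses at most four evaluations per iteration.

Fix positive constants $\mu,r,H,R$ with $\kappa\ge1$, and let $x^0=0$. Let $\mathcal Q(n,m)$ be the class of problems satisfying Assumption 2.1 in which $F(x)-\mu x$ is constant, the $c_i$ are quadratic, and $c_i(0)<0$ for all $i$. These are projection problems, and they have $K_0=0$.

**Theorem 5.1** *Let $N$ and $d$ be positive integers, $n\ge3N+1$ and $m\ge2N(18\kappa^2N)^d$. For every deterministic method that makes at most $N$ evaluations, there is a problem in $\mathcal Q(n,m)$ on which its output $\bar x$ satisfies*

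$$\|\bar x-x^*\|\ge\frac R{\sqrt2}\left(1+\sqrt{\frac6\kappa\Bigl(1+\frac{2N}d\Bigr)}\right)^{-2N}.$$

**Proof.** We may suppose that exactly $N$ evaluations are made.

*A family of problems.* Let $f^1,\dots,f^{2N}$ be orthonormal vectors and let $b^l=f^l-f^{l+1}$. Consider

$$F(x)=\mu x-\tau f^1,\qquad c_i(x)=\frac H{10}\Bigl[\frac{\|x\|^2}\kappa+\sum_{l=1}^{2N-1}V_{il}\langle b^l,x\rangle^2\Bigr]-\omega_i, \tag{30}$$

where $-1/(4\kappa)\le V_{il}\le1$ and $\omega_i>0$. Since $\sum_l\langle b^l,x\rangle^2\le4\|x\|^2$, the eigenvalues of $\nabla^2c_i$ lie in $[0,H]$.

Let $p$ be a positive integer and let $\eta=6p/\kappa$. Define $\xi\in R^{2N}$ by the conditions $\xi_{2N}>0$, $\|\xi\|=R$ and

$$\xi_{2N-1}=(1+\eta)\xi_{2N},\qquad\xi_{l-1}=(2+\eta)\xi_l-\xi_{l+1}\quad(1<l<2N).$$

The number $\varphi=(1+\sqrt\eta)^2$ satisfies $\varphi\ge1+\eta$ and $\varphi+1/\varphi\ge2+\eta$. Backward induction therefore gives $0<\xi_{l+1}<\xi_l\le\varphi\xi_{l+1}$, and hence

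$$\sum_{l>N}\xi_l^2\ge\varphi^{-2N}\sum_{l\le N}\xi_l^2\ge\tfrac12R^2\varphi^{-2N}. \tag{31}$$

Put $x^*=\sum_l\xi_lf^l$ and $\tau=\frac{\kappa\mu}{5p}[(1+\eta)\xi_1-\xi_2]$. Suppose that $\lambda^*\ge0$ satisfies

$$\sum_i\lambda_i^*=r,\qquad\sum_i\lambda_i^*V_{il}=\frac rp\quad\text{for all }l. \tag{32}$$

Then the definition of $\xi$ gives

$$F(x^*)+\sum_i\lambda_i^*\nabla c_i(x^*)=\frac{\kappa\mu}{5p}\Bigl[\eta x^*+\sum_l\langle b^l,x^*\rangle b^l\Bigr]-\tau f^1=0. \tag{33}$$

*The answers.* Let $(\hat x^j,\hat\lambda^j)$ be the choices made in evaluation $j$. After seeing $\hat x^j$, we select $f^j$ orthogonal to $f^1,\dots,f^{j-1}$ and to $\hat x^1,\dots,\hat x^j$. After seeing $\bar x$, we select $f^{N+1},\dots,f^{2N}$ so that they are also orthogonal to $\bar x$ and to all the $\hat x^j$. This is possible because $n\ge3N+1$.

The numbers $p$ and $\omega_i$ will be fixed in advance. Column $l$ of $V$ will be selected after evaluation $\min(l,N)$, in such a way that

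$$\sum_i\hat\lambda_i^jV_{il}=0\qquad\text{for all }j\le\min(l,N). \tag{34}$$

For $l\ge j$ we have $\langle b^l,\hat x^j\rangle=0$. Together with (34), this shows that the terms with $l\ge j$ in (30) contribute nothing to evaluation $j$. Each answer can therefore be computed from data already selected, and it is correct for the final problem. By (31),

$$\|\bar x-x^*\|\ge\frac R{\sqrt2}(1+\sqrt\eta)^{-2N}. \tag{35}$$

*The matrix $V$.* Let $Q=\lceil17\kappa^2N\rceil$. We claim that for any $N$ vectors in $R^Q$ there is a vector orthogonal to all of them, with one entry equal to $1$ and all other entries at most $1/(4\kappa)$ in absolute value.

Indeed, let $\Pi$ be the projector onto their orthogonal complement. Its trace is at least $Q-N$, so $\Pi_{ii}\ge1-N/Q$ for some $i$. Divide column $i$ of $\Pi$ by $\Pi_{ii}$. Entry $i$ of the result is $1$, and the squares of the other entries sum to

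$$\frac{1-\Pi_{ii}}{\Pi_{ii}}\le\frac N{Q-N}\le\frac1{16\kappa^2}.$$

Now take $p=\lceil(2N-1)/d\rceil$, and divide $\{1,\dots,2N-1\}$ into $p$ consecutive blocks of at most $d$ indices. Assign disjoint groups of $Q^d$ constraints to the blocks. For each $i$ in the group of block $J$, put

$$\omega_i=\frac H{10}\Bigl[\frac{R^2}\kappa+\sum_{l\in J}(\xi_l-\xi_{l+1})^2\Bigr].$$

Each remaining constraint receives a zero row of $V$ and $\omega_i=HR^2$.

For each block we maintain a set of candidates, which is initially its whole group. To select column $l\in J$, divide the current candidates of $J$ into parts of size $Q$. On each part, apply the claim to the restrictions of the vectors $\hat\lambda^j$ with $j\le\min(l,N)$. Set the column equal to zero outside these parts. Then (34) holds. From each part, retain as a candidate only the index with entry $1$.

A block has at most $d$ columns, so some candidate $i_J$ survives to its end. This index has $V_{i_Jl}=1$ for $l\in J$ and $V_{i_Jl}=0$ otherwise. For every $i$ in the group of $J$,

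$$c_i(x^*)=\frac H{10}\sum_{l\in J}(V_{il}-1)(\xi_l-\xi_{l+1})^2\le0,$$

with equality for $i=i_J$. The constraints outside the groups hold strictly at $x^*$.

Let $\lambda^*$ have the entry $r/p$ at each $i_J$ and zero elsewhere. It satisfies (32), so (33) shows that (4) holds. Thus the problem belongs to $\mathcal Q(n,m)$ and has the solution $x^*$. Since $p\le1+2N/d$, the theorem follows from (35). □

**Corollary 5.1** *Let $0<\varepsilon\le R/(10\sqrt\kappa)$, and put $\ell=\ln(22\kappa R^2/\varepsilon^2)$, $\mathcal N=\mathcal N(\ell)$ and $g=\ln(18\kappa^2\mathcal N)$. Suppose that*

$$n\ge3\mathcal N+1,\qquad(18\kappa^2\mathcal N)^2\le m\le e^{\mathcal N}.$$

*Then every deterministic method that guarantees $\|\bar x-x^*\|\le\varepsilon$ on $\mathcal Q(n,m)$ needs at least $\mathcal N/(150g^{1/3})$ evaluations in the worst case. The algorithm of Section 4 needs $O(\mathcal N)$ evaluations.*

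**Proof.** Suppose that $N=\zeta\mathcal N$ evaluations suffice. We may assume that $\zeta\le1$. The integer $d=\lfloor(\ln m)/g\rfloor-1$ is positive, is at least $(\ln m)/(3g)$, and satisfies $2N(18\kappa^2N)^d\le e^{g(d+1)}\le m$.

Since $\ln m\le\mathcal N$ and $B\le2\kappa\ln m$, we have

$$\eta:=\frac6\kappa\Bigl(1+\frac{2N}d\Bigr)\le72(1+g\zeta)\frac{\mathcal N}B.$$

Theorem 5.1 and the bound on $\varepsilon$ give

$$4N\ln(1+\sqrt\eta)\ge\ell-\ln(44\kappa)\ge\ell/2.$$

On the other hand, the concavity of the logarithm and (6) give

$$N\ln(1+\sqrt\eta)\le2\ell\zeta\sqrt{72(1+g\zeta)}.$$

Hence $\zeta^2+g\zeta^3\ge1/18432$. Because $g\ge1$, this implies $\zeta\ge g^{-1/3}/150$. The last assertion is Theorem 4.3(a) with $K_0=0$. □

The weights (9) are positive even for constraints whose linearizations are redundant. The next theorem shows that some feature of this kind is necessary.

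We say that a method *uses active multipliers* if it chooses $\lambda_i\ne0$ only when, for some point $x$ evaluated so far, the $i$th inequality of $T(x)$ is active at some point of $T(x)$. By complementarity, this covers every method that takes $\lambda$ from the multipliers of subproblems posed on the sets $T(x)$. In particular, it covers the method of [16].

**Theorem 5.2** *Let $n\ge3N+1$ and $m=2N$. For every deterministic method that uses active multipliers and makes at most $N$ evaluations, there is a problem in $\mathcal Q(n,m)$ on which its output satisfies*

$$\|\bar x-x^*\|\ge\frac R{\sqrt2}\bigl(1+\sqrt{6/\kappa}\bigr)^{-2N}\ge\frac R{\sqrt2}\,e^{-5N/\sqrt\kappa}.$$

**Proof.** We use (30) with $p=1$ and select the vectors $f^l$ as before. This time $V$ is fixed in advance, with $V_{il}=1$ for $l<i$ and $V_{il}=0$ otherwise. Put

$$\omega_i=\frac H{10}\Bigl[\frac{R^2}\kappa+\sum_{l<i}(\xi_l-\xi_{l+1})^2\Bigr].$$

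All constraints are active at $x^*$, and $\lambda^*=(0,\dots,0,r)$ satisfies (32). So the problem belongs to $\mathcal Q(n,m)$, and it remains to verify (34). We do this by induction on $j$.

Suppose that (34) holds for the evaluations before the $j$th. Then all answers received before $\hat\lambda^j$ is chosen are correct for every completion of the construction. At each of the points $\hat x^1,\dots,\hat x^j$ we have $\langle b^l,\cdot\rangle=0$ for $l\ge j$. Hence, for $i>j$, the linearization of $c_i$ at such a point equals that of $c_j$ minus the positive constant $\omega_i-\omega_j$. It cannot be active on the corresponding polyhedron, and so $\hat\lambda_i^j=0$ for $i>j$.

For $l\ge j$, column $l$ of $V$ vanishes in the rows $i\le j$. This proves (34), and (35) with $\eta=6/\kappa$ gives the result. □

**Remark 5.1** The problem in Theorem 5.2 depends on $N$, so there is no conflict with local superlinear convergence on a fixed problem. The theorem says that, over the classes $\mathcal Q(n,m)$, active multipliers require a number of evaluations of order at least $\sqrt\kappa\ln(R/\varepsilon)$. This already happens with $m$ of that same order, in which case the factor $1+\ln m$ in Theorem 4.3 is only of order $1+\ln\kappa+\ln\ell$.

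# 6 Concluding remarks

We have shown that a Newton method with linearized constraints can have an explicit global superlinear rate on smooth strongly monotone problems, however degenerate the constraints are. For affine mappings and quadratic constraints, in the range of Corollary 5.1, the number of evaluations required by deterministic methods is $\mathcal N(\ell)$ up to the cube root of a logarithm.

With $F$ the gradient of a strongly convex function, the upper bound applies to convex programming. The hard problems of Section 5 are of this type. So in that range the cost comes from the constraints, and asymmetry of $F$ adds at most the logarithmic factor.

Several limitations remain. The algorithm needs the constants of Assumption 2.1, and we have neither optimized its numerical constants nor tested it. The term $K_0$ is not claimed to be sharp, and the results of [22, 23] suggest that its exponent $2/3$ can be reduced. The lower bounds do not cover randomized methods, or problems whose dimension or number of constraints is small compared with the number of iterations.
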